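\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\id}{\operatorname{id}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tm}{\times}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\LC}{\mathcal{L}}
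\newcommand{\NC}{\mathcal{N}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hH}{\widehat{H}}

\begin{document}

\title{A $\CC^2$ Stability Theorem for Control-Affine Systems on Compact Manifolds\footnote{2020 \emph{Mathematics Subject Classification}. Primary: 93C15, 37C20, 37D20}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider smooth control-affine systems on a compact manifold whose control range is a compact convex neighborhood of the origin. We prove that the control flow on its chain recurrent set persists under $\CC^2$-small perturbations of the vector fields, up to conjugacies that fix the control, if and only if all chain control sets are uniformly hyperbolic. Likewise, a single chain control set is hyperbolic if and only if it robustly contains at most one trajectory for each control. The main tool is a $\CC^2$ closing lemma which prescribes end points and derivatives at the same time, along trajectories on which the control vector fields do not all vanish identically. As a consequence, the two dynamical hypotheses in the invariance entropy formula of Da Silva and Kawan reduce to one.
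\end{abstract}

{\small {\bf Keywords:} Stability conjecture; Chain control sets; Hyperbolicity; Control-affine systems; Closing lemma; Franks' lemma; Invariance entropy}

\section{Introduction}

The long-term behavior of a control-affine system takes place in its chain control sets, which correspond to the components of the chain recurrent set of the control flow (see Colonius and Kliemann \cite{CKl}). The best understood among them are the uniformly hyperbolic ones. Colonius and Du \cite{CDu} showed that, under local accessibility, such a set is the closure of a control set if it has interior points. Da Silva and Kawan \cite{DK1} computed its invariance entropy, the critical data rate for keeping the system in the set \cite{CKa}. Their formula has two dynamical hypotheses: the set is hyperbolic, and it contains exactly one trajectory for each control function. Kawan \cite{Ka2} derived the second hypothesis from the first for isolated sets satisfying controllability conditions, and in \cite{DK3} the entropy of such sets was shown to depend continuously on parameters. A survey is given in \cite{Ka3}. In all of this work, hyperbolicity is assumed and robustness is deduced, which leaves open whether robustness forces hyperbolicity. For dynamical systems this is the stability conjecture of Palis and Smale \cite{PSm}. It was proved in the $\CC^1$-topology by Ma\~n\'e \cite{Man} and Palis \cite{Pal} for diffeomorphisms and by Hayashi \cite{Hay} for flows. To our knowledge, it is open in the $\CC^2$-topology except in special cases. The proofs rest on $\CC^1$ closing lemmas, going back to Pugh \cite{Pug}, and on Franks' lemma \cite{Fr1}, which is false in $\CC^2$ (see \cite{PSa}).

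In this paper, we prove the analogue of the stability conjecture for control-affine systems in the $\CC^2$-topology, and hence also in the $\CC^1$-topology. The state space is compact, the vector fields are smooth, and the control range is a compact convex neighborhood of $0\in\R^m$. No rank condition or genericity is assumed, and $m=1$ is allowed. A perturbation changes only the autonomous vector fields. It adds no inputs and, in contrast to the setting of Franks \cite{Fr2}, it does not depend on time. The three main sections have the following contents.

In Section \ref{sec_closing}, we prove a closing lemma. Take a compact family of trajectory segments, none of which stays in the common zero set of the control vector fields. We construct one $\CC^2$-small perturbation after which all nearby end points and all nearby derivatives are realized exactly by admissible controls. This result does the work of Franks' lemma and of the connecting lemma for pseudo-orbits \cite{BCr}. In control theory, chains are usually turned into trajectories by enlarging the control range, which needs the inner pair condition \cite[Ch.~4]{CKl}. That condition can fail along singular trajectories, and we do not use it. Instead we combine a rapidly oscillating vector field with a rapidly oscillating input, and we subtract the quadratic side effect of this input from the system in advance.

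In Section \ref{sec_unique}, we compare the two hypotheses of \cite{DK1}. We first show that a hyperbolic chain control set always contains exactly one trajectory for each control, which removes the extra assumptions from \cite{Ka2}. The main result of the section is the converse: if uniqueness persists under $\CC^2$-small perturbations, the set is hyperbolic. Its proof combines the closing lemma with Selgrade's theorem \cite{Sel}. At common zeros of all vector fields the closing lemma does not apply, and there we use an argument of Kassel and Potrie \cite{KPo}.

In Section \ref{sec_stab}, we prove the stability theorem. Call a system $\CC^r$-stable if the control flows of all $\CC^r$-close systems are conjugate on their chain recurrent sets, by homeomorphisms that fix the control function. Then
\begin{equation*}
  \CC^2\mbox{-stable}\quad\Leftrightarrow\quad \CC^1\mbox{-stable}\quad\Leftrightarrow\quad \mbox{all chain control sets are hyperbolic}.
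\end{equation*}
In particular, for a stable system satisfying the Lie algebra rank condition, the entropy formula of \cite{DK1} holds on every chain control set with nonempty interior. Whether $\CC^r$-stability implies hyperbolicity for $r\geq3$ is not decided here.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

Throughout the paper, $M$ is a compact connected Riemannian manifold without boundary, of dimension $d\geq1$, with distance $\varrho$ and exponential maps $\exp_x$. Smooth means $\CC^{\infty}$, and $\N=\{1,2,\ldots\}$. For a vector field $f$, a function $\psi$ and a diffeomorphism $h$, we write $f\psi$ for the derivative of $\psi$ along $f$ and $h^*f$ for the pull-back. For a vector $v$ and a covector $\alpha$, the map $w\mapsto\alpha(w)v$ is denoted by $v\otimes\alpha$. The $1$-jet of a map $\Gamma$ at $x$ is $j_x\Gamma:=(x,\Gamma(x),(\rmd\Gamma)_x)$, and we fix a metric on the manifold of $1$-jets of maps from $M$ to $M$. For a $d\tm d$ matrix, $\sigma_1\geq\cdots\geq\sigma_d$ are the singular values and $\lambda_1\geq\cdots\geq\lambda_d$ the moduli of the eigenvalues. We put $\sigma_0=\lambda_0=\infty$ and $\sigma_{d+1}=\lambda_{d+1}=0$.

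\subsection{Control-Affine Systems}

We fix $m\geq1$ and a compact convex set $U\subset\R^m$ with $0\in\inner U$. By a \emph{system} we mean a tuple $\Sigma=(f_0,\ldots,f_m)$ of smooth vector fields on $M$, which stands for the equations
\begin{equation*}
  \dot{x}(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC:=L^{\infty}(\R,U).
\end{equation*}
A $\CC^r$-neighborhood of $\Sigma$ is a neighborhood in the space of all such smooth tuples with the $\CC^r$-norm. For $w\in\R^m$ we put $f^w:=\sum_{i=1}^m w_if_i$ and $F_w:=f_0+f^w$.

With the weak$^*$-topology, $\UC$ is compact and metrizable, and the shift $\theta_tu=u(\cdot+t)$ is a chain transitive flow on it. We write $\varphi(t,x,u)=\varphi_{t,u}(x)$ for the solutions and
\begin{equation*}
  \phi_t(u,x)=(\theta_tu,\varphi(t,x,u))
\end{equation*}
for the \emph{control flow} on $\UC\tm M$. The corresponding objects of a system $\Sigma'$ carry a prime. Both $\varphi_{t,u}(x)$ and $(\rmd\varphi_{t,u})_x$ are continuous in $(\Sigma,t,x,u)$, with the $\CC^1$-topology on the systems. For fixed $\Sigma$ and bounded $t$, the maps $\varphi_{t,u}$ and their inverses are bounded in every $\CC^k$-norm, uniformly in $u$. This follows from \cite[Thm.~1.1]{Ka1} and Gronwall's inequality.

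A \emph{$\delta$-chain} of a map $h$ is a sequence $z_0,\ldots,z_k$, $k\geq1$, such that the distance from $h(z_i)$ to $z_{i+1}$ is less than $\delta$ for all $i<k$. We use the following facts about a flow on a compact metric space and any $T>0$ (see \cite{Con,Hur} and \cite[App.~B]{CKl}).
\begin{enumerate}
\item[(C1)] The chain recurrent set of the flow is compact and invariant. It consists of the points that lie on closed $\delta$-chains of the time-$T$ map for all $\delta>0$.
\item[(C2)] Its connected components are the maximal chain transitive sets. In particular, a point whose $\alpha$- and $\omega$-limit sets meet the same component belongs to that component.
\item[(C3)] For each $\delta>0$, any two points of a component can be joined within it by a $\delta$-chain of the time-$T$ map. By compactness, the number of steps can be bounded independently of the two points.
\end{enumerate}
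Let $\RC(\Sigma)$ be the chain recurrent set of $\phi$. The \emph{chain control sets} of $\Sigma$ are the projections to $M$ of the components of $\RC(\Sigma)$. By \cite[Thm.~4.3.11]{CKl}, this agrees with the definition by controlled chains. Distinct chain control sets are disjoint, and the component over a chain control set $Q$ is its \emph{lift}
\begin{equation*}
  \QC=\left\{(u,x)\in\UC\tm M\ :\ \varphi(\R,x,u)\subset Q\right\}.
\end{equation*}

\begin{lemma}\label{lem_usc}
Every neighborhood of $\RC(\Sigma)$ contains $\RC(\Sigma')$ for all $\Sigma'$ that are sufficiently $\CC^1$-close to $\Sigma$. Moreover, let $Q$ be a chain control set of $\Sigma$ and $\VC$ a neighborhood of $\QC$. Then there are an open set $W\supset Q$ and a $\CC^1$-neighborhood $\NC$ of $\Sigma$ such that, for $\Sigma'\in\NC$, every chain control set of $\Sigma'$ that meets $W$ has its lift in $\VC$.
\end{lemma}

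\begin{proof}
Let $\Sigma_j\rightarrow\Sigma$ in $\CC^1$. The time-one maps of the control flows converge uniformly. By (C1), limits of points of $\RC(\Sigma_j)$ therefore lie in $\RC(\Sigma)$, which is the first assertion. If the second one fails, we find such systems $\Sigma_j$ with chain control sets $Q_j$ satisfying $\dist(Q_j,Q)\rightarrow0$ and $\QC_j\not\subset\VC$. A subsequence of $(\QC_j)$ converges in the Hausdorff metric to a connected subset of $\RC(\Sigma)$ that contains a point over $Q$. This limit lies in $\QC$, a contradiction.
\end{proof}

A compact $\phi$-invariant set $\Lambda$ is \emph{(uniformly) hyperbolic} if there are splittings $T_xM=E^-_{u,x}\oplus E^+_{u,x}$, $(u,x)\in\Lambda$, and constants $c,\lambda>0$ such that
\begin{enumerate}
\item[(H1)] $(\rmd\varphi_{t,u})_xE^{\pm}_{u,x}=E^{\pm}_{\phi_t(u,x)}$ for all $t\in\R$;
\item[(H2)] for all $t\geq0$, we have $|(\rmd\varphi_{t,u})_xv|\leq c^{-1}\rme^{-\lambda t}|v|$ on $E^-_{u,x}$ and $|(\rmd\varphi_{t,u})_xv|\geq c\rme^{\lambda t}|v|$ on $E^+_{u,x}$.
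\end{enumerate}
The splitting is then continuous (see \cite[Sec.~6.3]{Ka1}). As in \cite{DK1}, a chain control set is called hyperbolic if its lift is. Since the lift is connected, $\dim E^+$ is constant on it.

The inputs do not affect the velocity on the set
\begin{equation*}
  Z:=\left\{x\in M\ :\ f_1(x)=\cdots=f_m(x)=0\right\}.
\end{equation*}
We call a chain control set $Q$ \emph{actuated} if $\varphi(\R,x,u)\not\subset Z$ for all $(u,x)\in\QC$. A trajectory that stays in $Z$ is an orbit of $f_0$ which no control can leave. Hence, if $d\geq2$ and all reachable sets have interior points, every chain control set is actuated.

The remaining notions are needed only for the application to entropy. The \emph{Lie algebra rank condition} holds at $x$ if the Lie algebra generated by $f_0,\ldots,f_m$ spans $T_xM$. A \emph{control set} is a maximal set $D$ such that each $x\in D$ can be kept in $D$ for all positive times and can be steered arbitrarily close to each point of $D$. For $K\subset Q$, let $r_{\inv}(\tau,K,Q)$ be the least cardinality of a set of controls such that each $x\in K$ is kept in $Q$ on $[0,\tau]$ by one of them. The \emph{invariance entropy} is
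\begin{equation*}
  h_{\inv}(K,Q):=\limsup_{\tau\rightarrow\infty}\frac{1}{\tau}\log r_{\inv}(\tau,K,Q).
\end{equation*}

\section{A Closing Lemma in the $\CC^2$-Topology}\label{sec_closing}

In this section, we fix a system $\Sigma$, a time $T>0$ and a compact set $\KC\subset\UC\tm M$ such that
\begin{equation}\label{eq_act}
  \varphi([0,T],x,u)\not\subset Z\quad\mbox{for all }(u,x)\in\KC.
\end{equation}
We look for one perturbed system that can realize every $1$-jet close to $j_x\varphi_{T,u}$, for every $(u,x)\in\KC$.

The idea is as follows. To $f_0$ we add a vector field of wavelength $\ell$ and amplitude $\ep\ell^2$, whose $\CC^2$-norm is of order $\ep$. A small additional input, the \emph{dither}, displaces the state by a number of wavelengths along the control vector fields. By choosing the phases at which the state spends its time, we move the end point by amounts of order $\ell^2$ and the derivative by amounts of order $\ell$. However, the dither also interacts with the original vector fields. This produces a term of order $\ell$, which we cancel exactly by the choice of the dither. It also produces a term of order $\ell^2$, which can exceed the intended effect and can have a definite sign, as the example $\dot{x}_1=u$, $\dot{x}_2=x_1^2$ shows. We arrange that this term acts like a fixed smooth perturbation of the system, and we subtract that perturbation.

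\subsection{Oscillating Vector Fields}

The function $(u,x)\mapsto\int_0^T\sum_{i=1}^m|f_i(\varphi(t,x,u))|\rmd t$ has a positive minimum on $\KC$. Hence there is $\kappa>0$ such that, during $[0,T]$, each trajectory from $\KC$ spends at least time $\kappa$ in the compact set $M_0:=\{y:\sum_{i=1}^m|f_i(y)|\geq\kappa\}$.

\begin{lemma}\label{lem_modes}
There are smooth vector fields $g_1,\ldots,g_N$ and smooth functions $\psi_1,\ldots,\psi_N$ on $M$ such that, with $\xi_a:=(f_1\psi_a,\ldots,f_m\psi_a):M\rightarrow\R^m$, the following holds.
\begin{enumerate}
\item[(a)] $|\xi_a|\geq1$ on $\supp g_a$, and $|\xi_a\pm\xi_b|\geq1$ on $\supp g_a\cap\supp g_b$ for $a\neq b$.
\item[(b)] For each $y\in M_0$, the maps $g_a(y)\otimes(\rmd\psi_a)_y$ span the space of endomorphisms of $T_yM$. In particular, the vectors $g_a(y)$ span $T_yM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in M_0$. The covectors at $y$ that do not annihilate all of $f_1(y),\ldots,f_m(y)$ form a nonempty open set. Hence we can choose $d$ functions whose differentials at $y$ lie in this set and form a basis. Next we choose $d$ vector fields that form a basis at $y$ and are supported so close to $y$ that none of the $d$ associated maps $\xi$ vanishes on their supports. The resulting $d^2$ pairs satisfy (b) near $y$. A finite cover of $M_0$ thus gives pairs $(g_a,\psi_a)$ that satisfy (b), with $\xi_a\neq0$ on $\supp g_a$. To obtain (a), multiply $\psi_1,\psi_2,\ldots$ successively by constants so large that $|\xi_b|\geq1+\sum_{a<b}\max_M|\xi_a|$ on $\supp g_b$.
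\end{proof}

We fix these objects. In the rest of the section, the constants $C,C_0,C_1,\gamma$ depend only on them and on $\Sigma$, $T$, $\KC$.

Let $(u,x)\in\KC$. We use normal coordinates at $x$, so that $x=0$ and $T_xM=\R^d$, and we put $x_t:=\varphi(t,x,u)$ and $D_t:=(\rmd\varphi_{t,u})_x$. In the Euclidean space $J:=\R^d\tm\R^{d\tm d}$ we consider the vectors
\begin{equation*}
  \omega_a(t):=\left(D_t^{-1}g_a(x_t),\,0\right),\qquad
  \Omega_a(t):=\left(0,\,D_t^{-1}\left[g_a(x_t)\otimes(\rmd\psi_a)_{x_t}\right]D_t\right).
\end{equation*}
Let $\Sp$ be the unit sphere in $\R^m$. For $\ell>0$, $e\in\Sp$ and $c\in\R$ we define
\begin{equation*}
  \vartheta_a(t,e,c):=\frac{\psi_a(x_t)}{\ell}+c\langle e,\xi_a(x_t)\rangle,\qquad
  H(t,e,c):=\sum_{a=1}^N\left(\omega_a\cos\vartheta_a-\Omega_a\sin\vartheta_a\right).
\end{equation*}
The vector $H$ will describe the effect of the oscillating field on a state that is displaced by $\ell c$ along $f^e$. We write $\partial$ for the derivative in $c$. Given $A\geq1$, let $\E_c$ and $\E_e$ be the means with respect to the uniform distributions of $c\in[-A,A]$ and $e\in\Sp$, and let $\E:=\E_e\E_c$. For $|c|\leq A$ we put
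\begin{equation*}
  \hH:=\partial H-\E_c[\partial H]-\frac{3c}{A^2}\,\E_c[c\,\partial H].
\end{equation*}

\begin{lemma}\label{lem_means}
There are constants $C_0,\gamma>0$ and a function $\nu$ with $\nu(A)\rightarrow0$ as $A\rightarrow\infty$ such that the following holds for all $(u,x)\in\KC$, $A\geq1$ and $0<\ell\leq1/A$.
\begin{enumerate}
\item[(a)] $\E_c[\hH]=0$ and $\E_c[c\hH]=0$ for all $t$ and $e$.
\item[(b)] $H$, $\partial H$, $\partial^2H$ and $\hH$ are bounded by $C_0$, and $\hH$ is Lipschitz in $t\in[0,T]$ with constant $C_0/\ell$.
\item[(c)] $\left|\int_0^T\E[H]\,\rmd t\right|\leq\nu(A)$.
\item[(d)] $\int_0^T\E[\langle p,\hH\rangle\langle p,\partial H\rangle]\,\rmd t\geq(\gamma-\nu(A))|p|^2$ for all $p\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) follows from $\E_c[c]=0$ and $\E_c[c^2]=A^2/3$. The bounds on $H$, $\partial H$ and $\partial^2H$ are clear and hold for all real $c$. Integration by parts gives $|\E_c[\partial H]|\leq\sup|H|/A$ and $|\E_c[c\,\partial H]|\leq2\sup|H|$. Hence
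\begin{equation}\label{eq_hat}
  |\hH-\partial H|\leq C/A.
\end{equation}
The curves $x_t$ and $D_t$ are uniformly Lipschitz. For $|c|\leq A\leq1/\ell$ it follows that $\partial H$ is Lipschitz in $t$ with constant $C/\ell$. The same then holds for the other two terms of $\hH$, which proves (b).

For real $\alpha$ and $\xi\in\R^m$ we have $|\E_c\cos(\alpha+c\langle e,\xi\rangle)|\leq\min\{1,(A|\langle e,\xi\rangle|)^{-1}\}$. If $|\xi|\geq1$, rotation invariance yields
\begin{equation}\label{eq_osc}
  \E_e\left|\E_c\cos(\alpha+c\langle e,\xi\rangle)\right|\leq\nu_0(A):=\E_e\min\left\{1,(A|e_1|)^{-1}\right\},
\end{equation}
and $\nu_0(A)\rightarrow0$ by dominated convergence. Since $\omega_a(t)$ and $\Omega_a(t)$ vanish unless $x_t\in\supp g_a$, Lemma \ref{lem_modes}(a) implies $|\E[H]|\leq C\nu_0(A)$. This proves (c).

For (d), we square the expression
\begin{equation*}
  \langle p,\partial H\rangle=-\sum_a\langle e,\xi_a(x_t)\rangle\left(\langle p,\omega_a\rangle\sin\vartheta_a+\langle p,\Omega_a\rangle\cos\vartheta_a\right).
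\end{equation*}
The result is $\frac12\sum_a\langle e,\xi_a\rangle^2(\langle p,\omega_a\rangle^2+\langle p,\Omega_a\rangle^2)$ plus a combination of sines and cosines of $2\vartheta_a$ and of $\vartheta_a\pm\vartheta_b$, $a\neq b$. The coefficients of this combination do not depend on $c$, are bounded by $C|p|^2$, and vanish unless $x_t$ lies in the supports involved. Thus \eqref{eq_osc} applies to each term. Since $\E_e\langle e,\xi\rangle^2=|\xi|^2/m$, we obtain
\begin{equation*}
  \E\langle p,\partial H\rangle^2\geq\frac{1}{2m}\sum_a\left(\langle p,\omega_a\rangle^2+\langle p,\Omega_a\rangle^2\right)-C\nu_0(A)|p|^2.
\end{equation*}
If $x_t\in M_0$, the vectors $\omega_a(t),\Omega_a(t)$ span $J$ by Lemma \ref{lem_modes}(b). As $M_0$ is compact and $D_t^{\pm1}$ is bounded, the sum is then at least a fixed positive multiple of $|p|^2$. These times have measure at least $\kappa$. Integrating and using \eqref{eq_hat}, we obtain (d) with $\nu(A)=C(\nu_0(A)+1/A)$.
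\end{proof}

\subsection{Construction of the Dither}

We have to realize the means in Lemma \ref{lem_means} by one function of time, although $u$ is only measurable and can resonate with any pattern fixed beforehand. For this we use the Shapley--Folkman lemma (see \cite{Sta}) in the following form.

\begin{lemma}\label{lem_sf}
Let $P$ be a Borel probability measure on a compact metric space, and let $G_1,\ldots,G_n$ be continuous maps from this space to $\R^{d_*}$. Then there are finitely supported probability measures $P_1,\ldots,P_n$, at most $d_*$ of which are not Dirac measures, with $\sum_k\int G_k\,\rmd P_k=\sum_k\int G_k\,\rmd P$.
\end{lemma}

\begin{proof}
Since $\int G_k\,\rmd P$ lies in the convex hull of the range of $G_k$, finitely supported measures with the required sum exist. Choose them with the least total number of atoms. If $d_*+1$ of them have two distinct atoms $y_k,y_k'$, the vectors $G_k(y_k)-G_k(y_k')$ satisfy a nontrivial linear relation. Moving mass between $y_k$ and $y_k'$ in proportion to its coefficients preserves the sum. We can do so until an atom disappears, a contradiction.
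\end{proof}

For $(u,x)\in\KC$ we introduce two further $J$-valued functions. The first one, $X(t,e)$, consists of the value and the derivative at $0$ of the vector field $\varphi_{t,u}^*[f^e,F_{u(t)}]$. The second one is
\begin{equation*}
  Y(t,e):=\left(\left(\varphi_{t,u}^*[f^e,[f^e,F_{u(t)}]]\right)(0),\,0\right).
\end{equation*}
Both are bounded by a constant $C$, measurable in $t$ and continuous in $e$.

From now on there are parameters $\ep,\eta\in(0,1]$ and $A\geq1$, and an integer $n\geq2$ with
\begin{equation*}
  \ell:=n^{-4}\leq1/A.
\end{equation*}
The constants implicit in $O(\cdot)$ may depend on $\ep$, $\eta$ and $A$, but not on $n$, $(u,x)$, $t$ or $p$. The constants $C,C_0,C_1$ remain independent of all of these.

\begin{proposition}\label{prop_dither}
For each $(u,x)\in\KC$ there are a piecewise constant function $e:[0,T]\rightarrow\Sp$ and Lipschitz functions $s_p:[0,T]\rightarrow\R$, depending affinely on $p\in J$, with the following properties for $|p|\leq\eta$.
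\begin{enumerate}
\item[(a)] $s_p$ vanishes at $0$, at $T$ and at the jumps of $e$. Moreover, $|s_p|\leq A+C_0$, and $\ell|\dot{s}_p|\leq C_0\eta+O(1/n)$ almost everywhere.
\item[(b)] $\int_0^{jT/n}s_p(t)X(t,e(t))\,\rmd t=0$ for $j=1,\ldots,n$.
\item[(c)] The vector
\begin{equation*}
  \int_0^T\left(\frac12s_p(t)^2Y(t,e(t))-\frac{A^2}{6}\E_e[Y]+\ep H(t,e(t),s_p(t))\right)\rmd t
\end{equation*}
differs from $\ep\int_0^T\E[H+\langle p,\hH\rangle\partial H]\,\rmd t$ by at most $C_1\eta^2+O(1/n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We proceed in two steps.

\emph{Step 1.} We select directions and displacements. Divide $[0,T]$ into $n$ intervals of equal length, and divide each of these into $n$ blocks of length $T/n^2$. Let $\beta(t)$ be the minimum of $1$ and of $n^3/T$ times the distance from $t$ to the nearest end point of a block. Then $\beta=1$ outside a set of measure $2T/n$. Define $G(t,e,c)=(G^1,G^2)$ by
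\begin{equation*}
  G^1:=\beta\cdot\left(cX,\ \hH\otimes X\right),\qquad
  G^2:=\left(c^2Y,\ c\hH\otimes Y,\ H,\ \hH\otimes\partial H\right),
\end{equation*}
where the tensor products are taken in $J\otimes J$. Then $G=O(1)$, and the dimension $d_*$ of its target space depends only on $d$. By Lemma \ref{lem_means}(a), $\E_c[G^1]=0$ for all $t$ and $e$.

Let $I$ be one of the $n$ intervals, with blocks $I_1,\ldots,I_n$. We first apply Lemma \ref{lem_sf} to the maps $e\mapsto\int_{I_k}\E_c[G]\,\rmd t$ on $\Sp$, and we let $e^k$ be an atom of the $k$-th measure. At most $d_*$ of these measures have other atoms, so
\begin{equation*}
  \sum_k\int_{I_k}\E_c[G(t,e^k,c)]\,\rmd t=\int_I\E[G]\,\rmd t+O(n^{-2}).
\end{equation*}
We then apply the lemma to the maps $c\mapsto\int_{I_k}G(t,e^k,c)\,\rmd t$ on $[-A,A]$ and obtain measures $P_k$. In both cases $P$ is the uniform distribution. For $t\in I_k$ we put $e(t):=e^k$ and $P^t:=P_k$. With $\overline{G}(t):=\int G(t,e(t),c)\,\rmd P^t(c)$ it follows that
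\begin{equation}\label{eq_select}
  \int_I\overline{G}{}^1\,\rmd t=0,\qquad \int_I\overline{G}{}^2\,\rmd t=\int_I\E[G^2]\,\rmd t+O(n^{-2}).
\end{equation}
The first identity is exact because $\E_c[G^1]$ vanishes for every direction.

\emph{Step 2.} We define
\begin{equation*}
  s_p(t):=\beta(t)\int\left(c+\langle p,\hH(t,e(t),c)\rangle\right)\rmd P^t(c).
\end{equation*}
This function vanishes at the end points of all blocks. Since $\ell|\dot\beta|\leq1/(nT)$, statement (a) follows from Lemma \ref{lem_means}(b). The product $s_pX$ is the image of $\overline{G}{}^1$ under a linear map that depends only on $p$. Hence (b) follows from \eqref{eq_select}.

Outside a set of times of measure $O(1/n)$, we have $\beta(t)=1$ and $P^t$ is the Dirac measure at some point $c$. At these times $s_p=c+q$, where $q=\langle p,\hH\rangle$ satisfies $|q|\leq C_0\eta$. By Taylor's formula, $\frac12s_p^2Y+\ep H(t,e,s_p)$ then differs by at most $C\eta^2$ from
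\begin{equation*}
  \frac12c^2Y+c\langle p,\hH\rangle Y+\ep H+\ep\langle p,\hH\rangle\partial H,
\end{equation*}
evaluated at $(t,e(t),c)$. This is the image of $\overline{G}{}^2(t)$ under a linear map that depends only on $p$ and $\ep$ and has bounded norm. At the remaining times all quantities are $O(1)$. We sum \eqref{eq_select} over the $n$ intervals and use $\E[\frac12c^2Y]=\frac{A^2}{6}\E_e[Y]$ and $\E_c[c\hH]=0$. This gives (c).
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm_closing}
Let $\Sigma$ be a system, $T>0$, and $\KC\subset\UC\tm M$ a compact set satisfying \eqref{eq_act}. Then for every $\CC^2$-neighborhood $\NC$ of $\Sigma$ there are $\Sigma'\in\NC$ and $\delta>0$ with the following property. Let $(u,x)\in\KC$, and let $\Gamma$ be a $\CC^1$-map from a neighborhood of $x$ to $M$ such that $j_x\Gamma$ is $\delta$-close to $j_x\varphi_{T,u}$. Then:
\begin{enumerate}
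\item[(i)] There is $u'\in\UC$ with $j_x\varphi'_{T,u'}=j_x\Gamma$.
\item[(ii)] For every $y$ sufficiently close to $x$ there is $u'\in\UC$ with $\varphi'_{T,u'}(x)=\Gamma(x)$ and $\varphi'_{T,u'}(y)=\Gamma(y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has five steps. The parameters will be chosen in the order $\ep,\eta,A,n$, independently of $(u,x)$.

\emph{Step 1.} We define the perturbation. For a vector field $f$ put
\begin{equation*}
  \LC f:=\frac{A^2}{6}\,\E_e\,[f^e,[f^e,f]]=\frac{A^2}{6m}\sum_{i=1}^m[f_i,[f_i,f]].
\end{equation*}
Let $g:=\ep\ell^2\sum_a\cos(\psi_a/\ell)g_a$ and
\begin{equation*}
  \tilde f_0:=f_0-\ell^2\LC f_0+g,\qquad \tilde f_i:=f_i-\ell^2\LC f_i\quad(1\leq i\leq m).
\end{equation*}
We form $\tilde f^w$ and $\tilde F_w$ from these fields, so that $\tilde F_w=F_w-\ell^2\LC F_w+g$. The perturbed system is
\begin{equation*}
  \Sigma':=\left(\tilde f_0,(1+\ep)\tilde f_1,\ldots,(1+\ep)\tilde f_m\right).
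\end{equation*}
Its $\CC^2$-distance from $\Sigma$ is at most $C\ep+O(\ell^2)$. We fix $\ep$ so small that, whatever $A$ is, $\Sigma'\in\NC$ for all large $n$.

Let $U$ contain the closed ball of radius $\eta_U>0$ around $0$, and require $C_0\eta\leq\ep\eta_U/2$. For $(u,x)\in\KC$ and $|p|\leq\eta$, take $e$ and $s_p$ from Proposition \ref{prop_dither} and put
\begin{equation*}
  u_p(t):=\frac{u(t)+\ell\dot{s}_p(t)e(t)}{1+\ep}\quad\mbox{for }t\in[0,T],
\end{equation*}
and $u_p(t):=0$ otherwise. For large $n$ we have $\ell|\dot{s}_p|\leq\ep\eta_U$. Then $u_p(t)$ is a convex combination of two points of $U$, so $u_p\in\UC$. The map $p\mapsto u_p$ is affine, hence continuous. On $[0,T]$, the right-hand side of $\Sigma'$ for the control $u_p$ is $\tilde F_{u(t)}+\ell\dot{s}_p(t)\tilde f^{e(t)}$.

\emph{Step 2.} We pass to moving coordinates. Let $\Phi_t$ be the time-$\ell s_p(t)$ map of the vector field $\tilde f^{e(t)}$. Since $s_p$ vanishes at $0$, at $T$ and at the jumps of $e$, the family $\Phi_t$ is Lipschitz in $t$, and
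\begin{equation*}
  \Phi_0=\Phi_T=\id,\qquad \frac{\rmd}{\rmd t}\Phi_t=\ell\dot{s}_p(t)\,\tilde f^{e(t)}\circ\Phi_t.
\end{equation*}
Define $\chi_t$ by $\varphi'_{t,u_p}=\Phi_t\circ\varphi_{t,u}\circ\chi_t$. In particular,
\begin{equation}\label{eq_chi}
  \chi_T=\varphi_{T,u}^{-1}\circ\varphi'_{T,u_p}.
\end{equation}
By the chain rule, $\chi_t$ is the solution operator of the time-dependent vector field
\begin{equation*}
  V_t:=\varphi_{t,u}^*\left(\Phi_t^*\tilde F_{u(t)}-F_{u(t)}\right).
\end{equation*}
Write $s=s_p(t)$, $e=e(t)$, $F=F_{u(t)}$ and $\Pi=\Phi_t\circ\varphi_{t,u}$. The field $\tilde f^e$ does not contain $g$ and equals $f^e+O(\ell^2)$ in each $\CC^k$-norm. Taylor expansion of the pull-back by $\Phi_t$ therefore gives, in the $\CC^2$-norm,
\begin{equation}\label{eq_expand}
  V_t=\ell s\,\varphi_{t,u}^*[f^e,F]+\ell^2\varphi_{t,u}^*\left(\frac{s^2}{2}[f^e,[f^e,F]]-\LC F\right)+\Pi^*g+O(\ell^3).
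\end{equation}
Here $\Pi^*g=\ep\ell^2\sum_a\cos((\psi_a\circ\Pi)/\ell)\,\Pi^*g_a$. It follows that
\begin{equation}\label{eq_vbounds}
  \|V_t\|_{\CC^1}=O(\ell),\qquad \|V_t\|_{\CC^2}=O(1).
\end{equation}
At the point $x=0$ we have
\begin{gather*}
  \psi_a(\Pi(0))/\ell=\vartheta_a(t,e,s)+O(\ell),\qquad (\Pi^*g_a)(0)=D_t^{-1}g_a(x_t)+O(\ell),\\
  \rmd(\psi_a\circ\Pi)_0=(\rmd\psi_a)_{x_t}D_t+O(\ell).
\end{gather*}
Define the scaling $S:J\rightarrow J$ by $S(z,B):=(\ell^{-2}z,\ell^{-1}B)$. Then \eqref{eq_expand} yields
\begin{equation}\label{eq_vjet}
  S\left(V_t(0),(\rmd V_t)_0\right)=\ell s\,SX+\frac{s^2}{2}Y-\frac{A^2}{6}\E_e[Y]+\ep H(t,e,s)+O(\ell).
\end{equation}

\emph{Step 3.} We compute the $1$-jet of $\chi_T$ at $0$. By \eqref{eq_vbounds}, the curve $z(t):=\chi_t(0)$ is $O(\ell)$, so it stays in the coordinate chart, and $V_t(z(t))-V_t(0)=O(\ell^2)$. By \eqref{eq_expand} and Proposition \ref{prop_dither}(b), the integral of $V_t(0)$ over any initial segment of $[0,T]$ is $O(\ell/n)$. Hence $z(t)=O(\ell/n)$. Using \eqref{eq_vbounds} once more, together with $(\rmd\chi_t)_0=\id+O(\ell)$, we find
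\begin{align*}
  \chi_T(0)&=\int_0^TV_t(0)\,\rmd t+O(\ell^2/n),\\
  (\rmd\chi_T)_0-\id&=\int_0^T(\rmd V_t)_{z(t)}(\rmd\chi_t)_0\,\rmd t=\int_0^T(\rmd V_t)_0\,\rmd t+O(\ell/n).
\end{align*}
Consider the continuous map $\Psi(p):=S(\chi_T(0),(\rmd\chi_T)_0-\id)$ on the ball $|p|\leq\eta$. Up to $O(1/n)$, it is the integral of \eqref{eq_vjet}. The first term of \eqref{eq_vjet} has integral zero by Proposition \ref{prop_dither}(b). Part (c) of that proposition thus gives
\begin{equation}\label{eq_psi}
  \left|\Psi(p)-\ep\int_0^T\E\left[H+\langle p,\hH\rangle\partial H\right]\rmd t\right|\leq C_1\eta^2+O(1/n).
\end{equation}

\emph{Step 4.} We fix the remaining parameters. For $|p|=\eta$, estimate \eqref{eq_psi} and Lemma \ref{lem_means}(c),(d) imply
\begin{equation*}
  \langle\Psi(p),p\rangle\geq\ep(\gamma-\nu(A))\eta^2-\ep\nu(A)\eta-C_1\eta^3-O(1/n).
\end{equation*}
Choose $\eta\in(0,1]$ with $C_0\eta\leq\ep\eta_U/2$ and $C_1\eta\leq\ep\gamma/8$. Then choose $A$ with $\nu(A)\leq\gamma\eta/8$. Finally, choose $n$ so large that all earlier requirements are met and
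\begin{equation*}
  \langle\Psi(p),p\rangle\geq\ep\gamma\eta^2/2\quad\mbox{for }|p|=\eta.
\end{equation*}
Put $\delta_0:=\ep\gamma\eta/2$. A continuous map from the ball to $J$ whose uniform distance from $\Psi$ is less than $\delta_0$ points outward on the boundary. By Brouwer's theorem, it has a zero.

\emph{Step 5.} Now $\ell$ is fixed. The maps $\varphi_{T,u}^{-1}$ are uniformly bounded in $\CC^2$. Hence we can choose $\delta>0$, independently of $(u,x)$, such that for every $\Gamma$ as in the statement the map $\Delta:=\varphi_{T,u}^{-1}\circ\Gamma$ satisfies
\begin{equation*}
  \left|S\left(\Delta(0),(\rmd\Delta)_0-\id\right)\right|\leq\delta_0/2.
\end{equation*}
In the chart put $\Theta_p:=\chi_T-\Delta$, recalling that $\chi_T$ depends on $p$. By Step 4, the map $p\mapsto S(\Theta_p(0),(\rmd\Theta_p)_0)$ has a zero. In view of \eqref{eq_chi}, this proves (i).

For small $y\neq0$ consider the matrix
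\begin{equation*}
  B_p(y):=(\rmd\Theta_p)_0+|y|^{-2}\left(\Theta_p(y)-\Theta_p(0)-(\rmd\Theta_p)_0y\right)y^{\top}.
\end{equation*}
It satisfies $B_p(y)y=\Theta_p(y)-\Theta_p(0)$. Since the maps $\chi_T$ are bounded in $\CC^2$, it tends to $(\rmd\Theta_p)_0$ as $y\rightarrow0$, uniformly in $p$. By Step 4, the map $p\mapsto S(\Theta_p(0),B_p(y))$ has a zero for all small $y\neq0$. At this zero, $\Theta_p(0)=\Theta_p(y)=0$, which proves (ii).
\end{proof}

\begin{corollary}\label{cor_connect}
Let $Q$ be an actuated chain control set of $\Sigma$. Then there is $T>0$ such that every $\CC^2$-neighborhood of $\Sigma$ contains a system $\Sigma'$ with the following properties. The conclusions of Theorem \ref{thm_closing} hold on $\QC$ for some $\delta>0$, and in some neighborhood $W'$ of $Q$ any point can be steered by $\Sigma'$ exactly to any other. In particular, $W'$ is contained in one chain control set of $\Sigma'$.
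\end{corollary}

\begin{proof}
If orbits in $\QC$ had arbitrarily long segments over $Z$, their midpoints would accumulate at a point of $\QC$ whose whole trajectory lies in $Z$. So \eqref{eq_act} holds on $\QC$ for some $T$, and hence on a compact neighborhood $\KC$ of $\QC$. Take $\Sigma'$ from the theorem. By (i), there is $\delta_1>0$ such that for $(u,x)\in\KC$ the system $\Sigma'$ steers $x$ in time $T$ to every point within distance $\delta_1$ of $\varphi(T,x,u)$.

By (C3), any two points $(u,x),(\bar u,\bar x)\in\QC$ are joined by a chain of $\phi_T$ in $\QC$ whose jumps in $M$ are less than $\delta_1/3$. If we move $x$ and $\bar x$ by a small amount, which can be chosen uniformly, we still have a chain in $\KC$ with jumps less than $\delta_1$. Each of its steps is realized by $\Sigma'$. Thus any two points of a neighborhood $W'$ of $Q$ lie on the projection of one periodic orbit of $\phi'$, and such an orbit is a connected subset of $\RC(\Sigma')$.
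\end{proof}

\begin{remark}
The change of variables by $\Phi_t$ is a nonlinear form of Goh's transformation \cite{Goh}. Creating new directions of motion by fast oscillations is a classical idea, both in convex integration \cite{Gro} and in the theory of highly oscillatory inputs \cite{SLi}. What allows us to reach the $\CC^2$-topology is the correction $-\ell^2\LC F_w$. It is an admissible perturbation because it is affine in $w$.
\end{remark}

\section{Hyperbolicity and Unique Responses}\label{sec_unique}

In this section, we characterize hyperbolicity by the uniqueness hypothesis of \cite{DK1}.

\begin{definition}\label{def_unique}
A chain control set $Q$ of $\Sigma$ has \emph{unique responses} if for each $u\in\UC$ there is at most one $x$ with $(u,x)\in\QC$. It has \emph{$\CC^r$-robustly unique responses} if there are an open set $W\supset Q$ and a $\CC^r$-neighborhood $\NC$ of $\Sigma$ such that, for all $\Sigma'\in\NC$, every chain control set of $\Sigma'$ contained in $W$ has unique responses.
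\end{definition}

\subsection{The Structure of Hyperbolic Chain Control Sets}

A \emph{$\delta$-pseudo-orbit} of $\Sigma'$ is a sequence $(\theta_ku,x_k)_{k\in\Z}$ in $\UC\tm M$ such that $\varrho(\varphi'(1,x_k,\theta_ku),x_{k+1})\leq\delta$ for all $k$. A point $x$ \emph{$\ep$-shadows} it if $\varrho(\varphi'(k,x,u),x_k)\leq\ep$ for all $k$. The following is the shadowing lemma for skew-products of Meyer and Zhang \cite{MZh} (see also \cite[Lem.~2.4]{DK3}). We recall the argument, because we need $\delta$ to be independent of $\Sigma'$.

\begin{lemma}\label{lem_shadow}
Let $Q$ be a hyperbolic chain control set of $\Sigma$. There are $\ep_0>0$, a neighborhood $\VC_0$ of $\QC$ and a $\CC^1$-neighborhood $\NC_0$ of $\Sigma$ with the following properties. For each $\ep\in(0,\ep_0]$ there is $\delta>0$ such that, for all $\Sigma'\in\NC_0$, every $\delta$-pseudo-orbit of $\Sigma'$ in $\VC_0$ is $\ep$-shadowed by some point and is $\ep_0$-shadowed by no other point. Moreover, compact $\phi'$-invariant subsets of $\VC_0$ are hyperbolic.
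\end{lemma}

\begin{proof}
Choose continuous norms over $\QC$ in which the time-one derivative strictly contracts $E^-$ and strictly expands $E^+$. To each point of the pseudo-orbit, transport the norm and the splitting from a nearest point of $\QC$. In exponential charts at the points $x_k$, the time-one maps of $\Sigma'$ take the form $v\mapsto B_kv+r_k(v)$. Here the linear maps $B_k$ respect the splittings and contract and expand them at uniform rates, and $|r_k(0)|\leq\delta$. The Lipschitz constant of $r_k$ on the $\ep_0$-ball is as small as we wish if $\ep_0$, $\VC_0$, $\NC_0$ and $\delta$ are small. On bounded sequences, the operator $(v_k)\mapsto(v_{k+1}-B_kv_k)$ has an inverse, given by geometric series, whose norm is bounded by a constant $C$ independent of these choices. For small $\delta$, the contraction principle yields exactly one solution of $v_{k+1}=B_kv_k+r_k(v_k)$ with $\sup|v_k|\leq\ep_0$, and it satisfies $\sup|v_k|\leq2C\delta$. The last assertion is the persistence of exponential dichotomies under small perturbations (see \cite{Cop}).
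\end{proof}

\begin{proposition}\label{prop_graph}
Let $Q$ be a hyperbolic chain control set of $\Sigma$. Then $\QC$ is the graph of a continuous map $x(\cdot):\UC\rightarrow M$. Moreover, $\QC$ has arbitrarily small compact neighborhoods $\VC$ with the following property. For all $\Sigma'$ sufficiently $\CC^1$-close to $\Sigma$, the largest $\phi'$-invariant subset of $\VC$ is hyperbolic and is the graph of a continuous map $x'(\cdot):\UC\rightarrow M$. This map converges uniformly to $x(\cdot)$ as $\Sigma'\rightarrow\Sigma$.
\end{proposition}

\begin{proof}
We use three steps. The deformation of controls in Step 2 and the treatment of constant controls are due to Kawan \cite{Ka2}. Step 1 replaces his assumption that $\QC$ is isolated.

\emph{Step 1.} Let $\delta_0>0$ be small, let $(u,x)\in\QC$, and let $v\in\UC$ satisfy $\|v-u\|_{\infty}\leq\delta_0$. Then $(\theta_kv,\varphi(k,x,u))_{k\in\Z}$ is a pseudo-orbit of $\Sigma$ to which Lemma \ref{lem_shadow} applies. Let $\pi(u,x,v)$ be the unique point that $\ep_0$-shadows it. The domain of $\pi$ is compact and its graph is closed, so $\pi$ is continuous. By uniqueness, $\pi(u,x,u)=x$ and
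\begin{equation}\label{eq_equiv}
  \varphi(k,\pi(u,x,v),v)=\pi(\phi_k(u,x),\theta_kv)\quad\mbox{for all }k\in\Z.
\end{equation}
We claim that $(v,\pi(u,x,v))\in\QC$. Let $v_j$ be equal to $v$ on $[-j,j]$ and equal to $u$ elsewhere. For fixed $j$, we have $\theta_kv_j-\theta_ku\rightarrow0$ weakly$^*$ as $k\rightarrow\pm\infty$. By \eqref{eq_equiv} and uniform continuity of $\pi$, the points $\phi_k(v_j,\pi(u,x,v_j))$ approach $\QC$ in both time directions. Hence $(v_j,\pi(u,x,v_j))\in\QC$ by (C2). Letting $j\rightarrow\infty$ proves the claim.

\emph{Step 2.} For $s\in[0,1]$ put $\QC_s:=\{(u,x)\in\UC\tm M:(su,x)\in\QC\}$. If $|s-\bar s|\max_{w\in U}|w|\leq\delta_0$, then $(u,x)\mapsto(u,\pi(su,x,\bar su))$ maps $\QC_s$ continuously into $\QC_{\bar s}$. Interchanging $s$ and $\bar s$ gives the inverse map. By composing finitely many such maps, we obtain a homeomorphism, fixing the control, from $\QC=\QC_1$ onto
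\begin{equation*}
  \QC_0=\UC\tm Q_0,\qquad Q_0:=\{x:(0,x)\in\QC\}.
\end{equation*}
Thus $Q_0$ is nonempty and connected. For $x\in Q_0$, the vector $(\rmd\varphi_{t,0})_xf_0(x)=f_0(\varphi(t,x,0))$ is bounded in $t\in\R$, so hyperbolicity forces $f_0(x)=0$. By the uniqueness in Lemma \ref{lem_shadow}, distinct equilibria in $Q_0$ are more than $\ep_0$ apart. Hence $Q_0$ is one point, and $\QC$ has exactly one point over each $u$. Being compact, it is the graph of a continuous map.

\emph{Step 3.} Let $\VC:=\{(u,y):\varrho(y,x(u))\leq\ep_1\}$, where $\ep_1\leq\ep_0$ is so small that $\VC\subset\VC_0$. For each $u$, the sequence $(\theta_ku,x(\theta_ku))_{k\in\Z}$ is a $\delta$-pseudo-orbit of $\Sigma'$, where $\delta\rightarrow0$ as $\Sigma'\rightarrow\Sigma$, uniformly in $u$. Let $x'(u)$ be its shadowing point. The distance between $\varphi'(t,x'(u),u)$ and $x(\theta_tu)$ tends to $0$ uniformly in $u$ and in integer $t$, and hence also uniformly in real $t$. For $\Sigma'$ close to $\Sigma$, the $\phi'$-orbit of $(u,x'(u))$ therefore lies in $\VC$. By uniqueness, no other orbit over $u$ does. The largest invariant subset of $\VC$ is compact, so $x'(\cdot)$ is continuous, and its graph is hyperbolic by Lemma \ref{lem_shadow}.
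\end{proof}

\subsection{Branching of Periodic Trajectories}

For $\tau>0$ let $\PC_{\tau}(\Sigma)$ be the set of fixed points of $\phi_{\tau}$. The \emph{multipliers} of $(u,x)\in\PC_{\tau}(\Sigma)$ are the eigenvalues of $(\rmd\varphi_{\tau,u})_x$. We call a point of $\PC_{\tau}(\Sigma)$ a \emph{branch point} if each of its neighborhoods contains two distinct points of $\PC_{\tau}(\Sigma)$ with the same control.

\begin{proposition}\label{prop_branch}
Let $Q$ be an actuated chain control set of $\Sigma$ that is not hyperbolic. Then every $\CC^2$-neighborhood of $\Sigma$ contains a system $\Sigma'$ such that
\begin{enumerate}
\item[(a)] $Q$ is contained in a chain control set of $\Sigma'$ that does not have unique responses;
\item[(b)] for some $\tau>0$, the set $\PC_{\tau}(\Sigma')$ contains a branch point and a point with multiplier $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
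Take $T$, $\Sigma'$, $\delta$ and $W'$ from Corollary \ref{cor_connect}. We argue in three steps.

\emph{Step 1.} The derivative of $\varphi$ induces a linear flow on the vector bundle over $\QC$ with fibers $T_xM$, and hence a flow on its projectivization $\PP$. The base flow is chain transitive, so Selgrade's theorem applies (see \cite{Sel} or \cite[Ch.~5]{CKl}). It states that the bundle is the Whitney sum of finitely many continuous invariant subbundles $E^j$ whose projectivizations $\PP E^j$ are the components of the chain recurrent set in $\PP$. For $\zeta=(u,x,[v])\in\PP$ put
\begin{equation*}
  a_t(\zeta):=\log\frac{|(\rmd\varphi_{t,u})_xv|}{|v|}.
\end{equation*}
This is a continuous additive cocycle. If for some $k\in\N$ the function $a_{kT}$ has no zero on the compact connected set $\PP E^j$, then $E^j$ is uniformly expanded or uniformly contracted. This cannot happen for all $j$, since $Q$ is not hyperbolic. We fix $j$ such that $a_{kT}$ has a zero in $\PP E^j$ for every $k\in\N$.

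\emph{Step 2.} We construct a closed chain of $1$-jets with eigenvalue $1$. By compactness, there is $\delta_1>0$ with the following property. Suppose that $\bar\zeta=(\bar u,\bar x,[\bar v])\in\PP$ is $\delta_1$-close to the time-$T$ image of $\zeta=(u,x,[v])$, and let $|b|\leq\delta_1$. Then there is an isomorphism $L:T_xM\rightarrow T_{\bar x}M$ such that $(x,\bar x,L)$ is $\delta$-close to $j_x\varphi_{T,u}$ and
\begin{equation}\label{eq_lmap}
  [Lv]=[\bar v],\qquad |Lv|=\rme^{a_T(\zeta)+b}|v|.
\end{equation}
Indeed, one composes $(\rmd\varphi_{T,u})_x$ with parallel transport along a short geodesic, a small rotation, and multiplication by $\rme^b$.

By (C3), any two points of $\PP E^j$ are joined by a $\delta_1$-chain of the time-$T$ map with at most $k_0$ steps, for some $k_0$. Choose $k\in\N$ with $k\delta_1\geq k_0\max|a_T|$, and choose $\zeta_0\in\PP E^j$ with $a_{kT}(\zeta_0)=0$. Follow the orbit of $\zeta_0$ for $k$ steps and return to $\zeta_0$ along such a chain. This gives a closed $\delta_1$-chain $\zeta_i=(u_i,x_i,[v_i])$, $0\leq i\leq q$, with $q>k$ and
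\begin{equation*}
  \Bigl|\sum_{i=0}^{q-1}a_T(\zeta_i)\Bigr|\leq k_0\max|a_T|\leq q\delta_1.
\end{equation*}
With $b:=-\frac1q\sum_{i=0}^{q-1}a_T(\zeta_i)$, choose $L_i:T_{x_i}M\rightarrow T_{x_{i+1}}M$ as in \eqref{eq_lmap}. Then $B:=L_{q-1}\cdots L_0$ satisfies $Bv_0=\pm v_0$. After running through the chain twice, we may assume that $Bv_0=v_0$.

\emph{Step 3.} By Theorem \ref{thm_closing}(i), for $1\leq i\leq q-1$ there are controls $u_i'$ with $j_{x_i}\varphi'_{T,u_i'}=(x_i,x_{i+1},L_i)$. Put
\begin{equation*}
  R:=\varphi'_{T,u'_{q-1}}\circ\cdots\circ\varphi'_{T,u'_1},\qquad
  \Gamma:=R^{-1}\circ\exp_{x_0}\circ B\circ\exp_{x_0}^{-1}.
\end{equation*}
Then $j_{x_0}\Gamma=(x_0,x_1,L_0)$, and $R\circ\Gamma$ fixes the points $y_s:=\exp_{x_0}(sv_0)$ for small $s$. By Theorem \ref{thm_closing}(ii), for each small $s>0$ there is a control $u_0'$ such that $\varphi'_{T,u_0'}$ agrees with $\Gamma$ at $x_0$ and at $y_s$. Concatenate the restrictions of $u_0',\ldots,u_{q-1}'$ to $[0,T]$ and extend with period $\tau:=qT$. The resulting control $u^s$ satisfies
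\begin{equation*}
  (u^s,x_0),\ (u^s,y_s)\in\PC_{\tau}(\Sigma').
\end{equation*}
Both points are chain recurrent, and $x_0,y_s\in W'$ for small $s$. So they lie in the lift of the chain control set containing $W'$, which proves (a). Any accumulation point of $(u^s,x_0)$ as $s\rightarrow0$ is a branch point. If we choose $u_0'$ by Theorem \ref{thm_closing}(i) instead, we obtain a periodic point whose multipliers are the eigenvalues of $B$. This proves (b).
\end{proof}

\subsection{The Main Result}

For chain control sets that are not actuated, we need a fact about bilinear systems. The argument is that of Kassel and Potrie \cite{KPo}, who treat locally constant cocycles over subshifts of finite type. It rests on two known results, recalled there as Facts 2.7 and 2.11.
\begin{enumerate}
\item[(B1)] (Bochi and Gourmelon \cite{BGo}) Consider a continuous invertible linear cocycle over a homeomorphism of a compact metric space, and let $0<k<d$. If $\sigma_{k+1}/\sigma_k$ decays uniformly exponentially along the iterates, there is a continuous invariant splitting $E^+\oplus E^-$ with $\dim E^+=k$ in which $E^+$ dominates $E^-$.
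\item[(B2)] (Benoist \cite{Ben}, based on \cite{AMS}) Let $\SC\subset\mathrm{GL}(d,\R)$ be a semigroup with reductive Zariski closure. There are a finite set $\SC_0\subset\SC$ and $C>0$ such that for each $B\in\SC$ some $B_0\in\SC_0$ satisfies $|\log\sigma_i(B)-\log\lambda_i(B_0B)|\leq C$ for $1\leq i\leq d$.
\end{enumerate}

\begin{lemma}\label{lem_gap}
Let $B(t,u)$ be the fundamental solution of $\dot v=(A_0+\sum_iu_i(t)A_i)v$ on $\R^d$. Assume that there are $k\in\{0,\ldots,d\}$ and $b_0>0$ with
\begin{equation}\label{eq_gap}
  \lambda_k(B(\tau,u))\geq\rme^{b_0\tau},\quad \lambda_{k+1}(B(\tau,u))\leq\rme^{-b_0\tau}\quad\mbox{for all }\tau>0,\ u\in\UC.
\end{equation}
Then $\UC\tm\{0\}$ is hyperbolic.
\end{lemma}

\begin{proof}
In a suitable basis, the tuple $(A_0,\ldots,A_m)$ is block triangular with irreducible diagonal blocks. Its block diagonal part also satisfies \eqref{eq_gap}, and it is a limit of conjugates of the given tuple. Hyperbolicity is open and invariant under conjugation, so we may assume that the tuple is block diagonal. Since $U$ has interior points, the semigroup $\SC:=\{B(\tau,u):\tau>0,\,u\in\UC\}$ has the same invariant subspaces as the tuple. Thus it acts completely reducibly, and its Zariski closure is reductive. For $B_0\in\SC$, the product $B_0B(\tau,u)$ is a fundamental solution at a time greater than $\tau$. Hence (B2) and \eqref{eq_gap} give
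\begin{equation}\label{eq_svgap}
  \sigma_k(B(\tau,u))\geq\rme^{b_0\tau-C},\qquad \sigma_{k+1}(B(\tau,u))\leq\rme^{C-b_0\tau}.
\end{equation}
For $k=0$ and $k=d$ this is the assertion. Otherwise, (B1) yields a dominated splitting for the time-one map. The angle between $E^+$ and $E^-$ is bounded below. By domination, the least expansion of $B(n,u)$ on $E^+$ and its norm on $E^-$ are therefore comparable to $\sigma_k$ and $\sigma_{k+1}$, respectively, uniformly in $u$ and $n\in\N$. So \eqref{eq_svgap} implies (H2). Then $E^-$ and $E^+$ consist of the vectors with bounded forward and backward orbits, respectively, which gives (H1).
\end{proof}

\begin{theorem}\label{thm_unique}
For a chain control set $Q$ of a system $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is hyperbolic.
\item[(ii)] $Q$ has $\CC^1$-robustly unique responses.
\item[(iii)] $Q$ has $\CC^2$-robustly unique responses.
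\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and take $\VC$ from Proposition \ref{prop_graph}. By Lemma \ref{lem_usc}, the chain control sets near $Q$ of systems near $\Sigma$ have their lifts in $\VC$, and hence in a graph. This proves (ii), and (ii) clearly implies (iii).

Now assume (iii), with $W$ and an open $\NC$ as in Definition \ref{def_unique}. By Lemma \ref{lem_usc} we may shrink $\NC$ so that, for $\Sigma'\in\NC$, every chain control set of $\Sigma'$ that meets $Q$ lies in $W$. We prove (i) in three steps. In the first two, $Q'\subset W$ is any chain control set of any $\Sigma'\in\NC$.

\emph{Step 1.} If $Q'$ is actuated, then it is hyperbolic. Otherwise Proposition \ref{prop_branch}(a) gives systems arbitrarily $\CC^2$-close to $\Sigma'$ with a chain control set that contains $Q'$ and does not have unique responses. Once such a system is close enough to $\Sigma'$, it lies in $\NC$, and by Lemma \ref{lem_usc} this chain control set lies in $W$. This contradicts (iii).

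\emph{Step 2.} If $Q'$ is not actuated, then it is a single point, at which $f_0',\ldots,f_m'$ all vanish. Indeed, $Q'$ contains a full orbit of $f_0'$ on which $f_1',\ldots,f_m'$ vanish. For every point $y$ of this orbit, $\UC\tm\{y\}$ lies in the lift of $Q'$. Since responses are unique, the orbit consists of the point $y$ alone, and the lift equals $\UC\tm\{y\}$.

\emph{Step 3.} It remains to treat the case $Q=\{y\}$, where $y$ is a common zero of $f_0,\ldots,f_m$. Let $A_i$ be the linearization of $f_i$ at $y$, and let $B(t,u)$ be as in Lemma \ref{lem_gap}. Choose a vector field $h_0$ that vanishes at $y$ with linearization $\id$, and a vector field $h_1$ with $h_1(y)\neq0$. There is $b_0>0$ such that
\begin{equation*}
  \Sigma_{b,s}:=(f_0+bh_0,\ f_1+sh_1,\ f_2,\ldots,f_m)\in\NC\quad\mbox{for }|b|,|s|\leq b_0.
\end{equation*}
For the control $0$, the point $y$ is an equilibrium of $\Sigma_{b,s}$. Hence it lies in a chain control set $Q_{b,s}\subset W$. For $s=0$, the lift contains $\UC\tm\{y\}$, so $Q_{b,0}=\{y\}$ by uniqueness of responses. For $s\neq0$, the point $y$ is not a common zero. Then $Q_{b,s}$ is actuated by Step 2 and hyperbolic by Step 1. By Proposition \ref{prop_graph}, its lift is the graph of a map $x_{b,s}(\cdot)$ with $x_{b,s}(0)=y$.

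In particular, $A_0+b\cdot\id$ has no eigenvalue on the imaginary axis for $|b|\leq b_0$. The number $k$ of its eigenvalues with positive real part is therefore independent of $b$, and it equals $\dim E^+$ on $Q_{b,s}$ for $s\neq0$. Let $u$ be $\tau$-periodic. Then $(u,x_{b,s}(u))\in\PC_{\tau}(\Sigma_{b,s})$. This point has $k$ multipliers outside the unit circle and $d-k$ inside. By Lemma \ref{lem_usc}, applied to $\Sigma_{b,0}$, we have $x_{b,s}(u)\rightarrow y$ as $s\rightarrow0$. The multipliers thus converge to the eigenvalues of $\rme^{b\tau}B(\tau,u)$, and so
\begin{equation*}
  \rme^{b\tau}\lambda_k(B(\tau,u))\geq1\geq\rme^{b\tau}\lambda_{k+1}(B(\tau,u)).
\end{equation*}
Taking $b=\pm b_0$ gives \eqref{eq_gap} for $\tau$-periodic $u$. It then holds for all $u$, since $B(\tau,u)$ depends only on $u|_{[0,\tau]}$. By Lemma \ref{lem_gap}, $Q$ is hyperbolic.
\end{proof}

\begin{remark}
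Uniqueness of responses for $\Sigma$ alone does not suffice. The system $\dot x=-\sin^3x+u$ on the circle, with $U=[-\frac12,\frac12]$, has the chain control set $Q=[-a,a]$, where $\sin^3a=\frac12$ and $0<a<\pi/2$. The difference $z\geq0$ of two trajectories in $Q$ with the same control satisfies $\dot z\leq-cz^3$ for some $c>0$. It is bounded in backward time only if $z=0$, so $Q$ has unique responses. But the equilibrium $0$ for the control $0$ is not hyperbolic.
\end{remark}

\section{Stability of Control Flows}\label{sec_stab}

In this section, we prove that stability is equivalent to hyperbolicity of all chain control sets. Two systems are compared under the same input, so our conjugacies fix the control.

\begin{definition}\label{def_stable}
A system $\Sigma$ is \emph{$\CC^r$-stable} if it has a $\CC^r$-neighborhood $\NC$ such that for each $\Sigma'\in\NC$ there is a homeomorphism $h:\RC(\Sigma)\rightarrow\RC(\Sigma')$ of the form $h(u,x)=(u,h_u(x))$ with $h\circ\phi_t=\phi'_t\circ h$ for all $t\in\R$.
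\end{definition}

This is the counterpart of $\Omega$-stability. We do not require $h$ to be close to the identity. Structural stability, where such a conjugacy is required on all of $\UC\tm M$, is a stronger property, because a conjugacy of compact flows preserves chain recurrence.

\subsection{Absence of Branch Points}

Stability compares different systems under one control. Rescaling the control vector fields turns this into a comparison of different controls for one system.

\begin{lemma}\label{lem_nobranch}
Let $\Sigma$ be $\CC^r$-stable, with $\NC$ as in Definition \ref{def_stable}. Then $\PC_{\tau}(\Sigma')$ has no branch points for any $\Sigma'\in\NC$ and $\tau>0$.
\end{lemma}

\begin{proof}
Fix $\tau$. The branch points of $\PC_{\tau}(\Sigma')$ form a compact set, and so does its projection $\BC\subset\UC$. A conjugacy maps $\PC_{\tau}(\Sigma)$ homeomorphically onto $\PC_{\tau}(\Sigma')$ and fixes the control. Hence $\BC$ is the same set for all $\Sigma'\in\NC$.

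For some $\alpha\in(0,1)$, the system $\Sigma_{\alpha}:=(f_0,\alpha f_1,\ldots,\alpha f_m)$ lies in $\NC$. The map $(u,x)\mapsto(\alpha u,x)$ embeds $\PC_{\tau}(\Sigma_{\alpha})$ into $\PC_{\tau}(\Sigma)$ and takes branch points to branch points. Therefore $\alpha\BC\subset\BC$. If $\BC$ is nonempty, iteration gives $0\in\BC$.

In that case, each $\Sigma'\in\NC$ has pairs of distinct points $(u_j,x_j),(u_j,y_j)\in\PC_{\tau}(\Sigma')$ that converge to a common limit $(0,x)$. The maps $\varphi'_{\tau,u_j}$ converge to $\varphi'_{\tau,0}$ in $\CC^1$. In a chart, any accumulation point of $(y_j-x_j)/|y_j-x_j|$ is thus fixed by $(\rmd\varphi'_{\tau,0})_x$. So for every $f_0'$ close to $f_0$, the time-$\tau$ map of $f_0'$ has a fixed point with eigenvalue $1$.

On the other hand, by the Kupka--Smale theorem (see \cite[Ch.~3]{PMe}) there are smooth $f_0'$ arbitrarily close to $f_0$ all of whose equilibria and closed orbits are hyperbolic. Such a field has at most countably many closed orbits. After multiplying it by a suitable constant close to $1$, the time $\tau$ is not a period of any of them. The only fixed points of the time-$\tau$ map are then hyperbolic equilibria. This contradiction shows that $\BC=\emptyset$.
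\end{proof}

\subsection{The Main Result}

Recall that $M$ is compact, that the vector fields are smooth, and that $U\subset\R^m$, $m\geq1$, is compact and convex with $0\in\inner U$.

\begin{theorem}\label{thm_stable}
For a system $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every chain control set of $\Sigma$ is hyperbolic.
\item[(ii)] $\Sigma$ is $\CC^1$-stable.
\item[(iii)] $\Sigma$ is $\CC^2$-stable.
\end{enumerate}
In this case, $\RC(\Sigma)$ is the union of finitely many disjoint graphs over $\UC$, and the conjugacies can be chosen to converge to the identity as $\Sigma'\rightarrow\Sigma$. If all chain control sets of $\Sigma$ are actuated, the three conditions are also equivalent to the following one.
\begin{enumerate}
\item[(iv)] No system in some $\CC^2$-neighborhood of $\Sigma$ has a periodic point with multiplier $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
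Clearly (ii) implies (iii). The other implications are proved in three steps.

\emph{Step 1.} Assume (i). By Proposition \ref{prop_graph} and Lemma \ref{lem_usc}, each chain control set has a neighborhood that meets no other one. Their union is compact, so there are only finitely many. Their lifts are graphs of maps $x_1(\cdot),\ldots,x_k(\cdot)$. Choose disjoint compact neighborhoods $\VC_1,\ldots,\VC_k$ of the lifts as in Proposition \ref{prop_graph}. For $\Sigma'$ sufficiently $\CC^1$-close to $\Sigma$, the set $\RC(\Sigma')$ lies in their union, and each of its orbits lies in a single $\VC_j$. Hence $\RC(\Sigma')$ is contained in the union of the graphs of $x_1'(\cdot),\ldots,x_k'(\cdot)$. Conversely, these graphs are chain recurrent, because the flow on each of them is conjugate to the shift. So $h(u,x_j(u)):=(u,x_j'(u))$ is a conjugacy, and it converges to the identity. This proves (ii) and the additional assertions. The perturbed graphs are hyperbolic and contain all periodic points, so (iv) holds as well.

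\emph{Step 2.} Assume (iii), with an open neighborhood $\NC$ as in Definition \ref{def_stable}. By transversality, there is $\Sigma''\in\NC$ such that $f_1''$ has finitely many zeros and $f_0''$ vanishes at none of them. No trajectory of $\Sigma''$ stays in this finite set, so all chain control sets of $\Sigma''$ are actuated. By Proposition \ref{prop_branch}(b) and Lemma \ref{lem_nobranch}, they are all hyperbolic. By Proposition \ref{prop_graph}, each component of $\RC(\Sigma'')$ is a graph over $\UC$.

The conjugacies map components to components and fix the control. Hence every chain control set of every system in $\NC$ has unique responses. Thus all chain control sets of $\Sigma$ have $\CC^2$-robustly unique responses, with $W=M$. Theorem \ref{thm_unique} gives (i).

\emph{Step 3.} If all chain control sets are actuated and (i) fails, then (iv) fails by Proposition \ref{prop_branch}(b).
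\end{proof}

We now return to invariance entropy.

\begin{corollary}\label{cor_entropy}
Let $Q$ be a chain control set with nonempty interior on which the Lie algebra rank condition holds. Assume that $Q$ is hyperbolic or, equivalently, that it has $\CC^2$-robustly unique responses. This is the case, in particular, if $\Sigma$ is $\CC^2$-stable. Then $Q$ is the closure of a control set $D$, and every compact $K\subset D$ of positive volume satisfies
\begin{equation*}
  h_{\inv}(K,Q)=\inf_{(u,x)\in\QC}\limsup_{\tau\rightarrow\infty}\frac{1}{\tau}\log\left|\det(\rmd\varphi_{\tau,u})_x|_{E^+_{u,x}}\right|.
\end{equation*}
\end{corollary}

\begin{proof}
Da Silva and Kawan \cite[Sec.~5]{DK1} prove these conclusions for a hyperbolic chain control set with nonempty interior that satisfies the rank condition and whose lift is a graph over $\UC$. The graph property holds by Proposition \ref{prop_graph}. The statements about the hypotheses are Theorems \ref{thm_unique} and \ref{thm_stable}.
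\end{proof}

\begin{remark}
Stable systems exist on every $M$. Let $f_0$ be the gradient of a Morse function. The chain control sets of $(f_0,0,\ldots,0)$ are the critical points, and they are hyperbolic. Hence all systems with drift $f_0$ and $\CC^1$-small control vector fields are stable. Hyperbolic chain control sets of invariant systems on flag manifolds are studied in \cite{DK2}. We also note that the continuity theorem of \cite{DK3} assumes that the lift of the hyperbolic chain control set is a graph and is isolated. In our setting, both properties are automatic by Proposition \ref{prop_graph}.
\end{remark}

\begin{remark}
We do not know whether Theorems \ref{thm_unique} and \ref{thm_stable} hold in the $\CC^r$-topology for $r\geq3$. The restriction enters only through Theorem \ref{thm_closing}. In the $\CC^r$-topology, the oscillating field can only have an amplitude of order $\ell^r$, so further side effects of the dither would have to be compensated. These need not be affine in the control, and then they cannot be subtracted from the system as $\ell^2\LC F_w$ was.
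\end{remark}

\end{document}
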